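# Doubly Logarithmic Approximability of Asymmetric Multi-Depot Vehicle Routing with Metric Costs and Unlimited Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider capacitated vehicle routing with $n$ customers, $r$ depots and asymmetric costs that satisfy the triangle inequality, where every vehicle returns to the depot it left. Constant approximation ratios are known for a single depot, for symmetric costs, and for uncapacitated vehicles. We show that the general problem is harder, but only by a doubly logarithmic factor. Unless P = NP, no polynomial-time algorithm has ratio $o(\log\log n)$, even for unit demands. If the number of vehicles is unlimited, a deterministic polynomial-time algorithm has ratio $O((\log\log\min\{r,n\})^2)$, also with unsplittable demands and depot opening costs. The ratio improves to the optimal order $O(\log\log n)$ if at most $2^{2^{\sqrt{\log\log n}}}$ customers fit in a vehicle. The same upper and lower bounds hold, without any complexity assumption, for the worst-case integrality gap of the set-partitioning relaxation.

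**Keywords.** Approximation algorithms, inapproximability, integrality gap, asymmetric, multi-depot, vehicle routing, location routing.

## 1 Introduction

An instance of the problems in this paper has a set $D$ of $r$ depots, a set $V$ of $n$ customers, and integer travel costs $c_{ij}\ge 0$ for $i,j\in D\cup V$. The costs satisfy the triangle inequality, but $c_{ij}$ and $c_{ji}$ may differ. Customer $i$ has an unsplittable demand $q_i\in(0,Q]$, where $Q$ is the vehicle capacity. A *tour* leaves a depot, visits one or more customers of total demand at most $Q$, and returns to the same depot. We write $k$ for the largest number of customers that fit in one vehicle.

In the terminology of Uit het Broek et al. [21], the two problems are the following.

(i) The Asymmetric Multi-Depot Capacitated Vehicle Routing Problem (A-MDCVRP) asks for tours of minimum total cost that visit all customers.

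(ii) The Asymmetric Capacitated Location Routing Problem (A-CLRP) also charges an integer opening cost $f_d\ge 0$ for every depot $d$ that is used.

Unless stated otherwise, each depot may send out any number of vehicles. With a bound on the fleet and general demands, deciding feasibility is already a bin-packing problem.

Uit het Broek et al. [21] solve these problems by branch-and-cut, with valid inequalities that combine asymmetry with the requirement that a tour starts and ends at one depot. Their work raises the question of how close efficiently computable solutions and lower bounds can come to the optimum.

A constant factor is possible as soon as one feature of the problem is removed. For one depot, it follows from the algorithm of Svensson et al. [20] and tour partitioning [1]. For symmetric costs, see Li and Simchi-Levi [14], Harks et al. [12], and Friggstad and Mömke [10]. Without capacities and opening costs, Christalla and Traub [4] recently obtained a constant, improving the logarithmic ratio of Friggstad [9].

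For the full problem, the best ratio we know of is $O(\log k)$, which is $O(\log n)$ in general. It follows from set-cover arguments and the recent directed orienteering algorithm of Zhao and Xiao [22]. To our knowledge, only constant lower bounds were known. Friggstad [9] proves strong hardness for paths with prescribed distinct endpoints, but that result does not apply to closed tours.

Our first result is an algorithm for both problems with ratio $O((\log\log\min\{r,n\})^2)$ (Theorem 1). It samples tours from a fractional solution until each customer is missed with probability $O(1/\log r)$. The remaining customers are routed without regard to capacity, and the routes are then cut into tours. A hierarchy of depots keeps each of these customers close enough to the depot that serves it. The algorithm uses the results of the preprints [4] and [22] as subroutines.

Our second result is that doubly logarithmic growth cannot be avoided. Approximating the A-MDCVRP within some constant multiple of $\log\log n$ is NP-hard (Theorem 2 and Corollary 2.1). This holds for unit demands, for any bound $m\ge1$ on the number of vehicles per depot, and even if the algorithm may overload vehicles by a small power of $Q$. Table 1 compares the bounds.

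Third, we show that the set-partitioning relaxation has integrality gap $\Omega(\log\log n)$ (Theorem 3). Unless NP = coNP, so does every arc formulation whose inequalities have polynomial-size certificates (Corollary 2.2).

Table 1: Approximability with metric costs and unlimited fleets.

| Instances | Achievable ratio | NP-hard ratio |
|---|---|---|
| All | $O((\log\log n)^2)$ | $\Omega(\log\log n)$ |
| $k\le 2^{2^{\sqrt{\log\log n}}}$ | $O(\log\log n)$ | $\Omega(\log\log n)$ |
| Unit demands, large fixed $Q$ | $O(\log Q)$, known from set cover | $\Omega(\log Q)$ |

Section 2 gives the relaxation and the two subroutines. Section 3 contains the algorithm and Section 4 the lower bounds. These two sections can be read independently. Section 5 concludes.

## 2 Problem formulation

Logarithms have base two, and inside $O(\cdot)$ they are taken to be at least one.

### 2.1 Tour formulation

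A tour $T$ has cost $c(T)$ and depot $d(T)$, and $i\in T$ means that it visits customer $i$. Skipping a node never increases the cost, so it suffices to visit every customer at least once.

The *round-trip distance* $\rho(i,j)=c_{ij}+c_{ji}$ is symmetric and satisfies the triangle inequality. We use two facts about it repeatedly. Any two nodes on a closed walk of cost $C$ have round-trip distance at most $C$. A closed walk through $i$ can be moved to a depot $d$ at extra cost at most $\rho(i,d)$, by inserting the round trip and shortcutting.

We work with the following relaxation (P), whose value we denote by LP.

$$
\begin{aligned}
\min\quad & \sum_T c(T)y_T+\sum_{d\in D}f_dz_d && &&\text{(1a)}\\
\text{s.t.}\quad & \sum_{T\ni i}y_T\ge 1 && \forall\, i\in V, &&\text{(1b)}\\
& \sum_{T\ni i:\ d(T)=d}y_T\le z_d && \forall\, i\in V,\ d\in D, &&\text{(1c)}\\
& y,z\ge 0. && &&\text{(1d)}
\end{aligned}
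$$

For $f=0$, shortcutting shows that (P) has the same value as the usual set-partitioning relaxation.

A vector $y\ge0$ is a *cover* of $U\subseteq V$ if (1b) holds for all $i\in U$. We call $y_T$ the *weight* of $T$ and put $c(y)=\sum_Tc(T)y_T$.

Given a cover $y$ of $V$, the *median* $\mu_i$ of customer $i$ is the smallest number such that the tours through $i$ of cost at most $\mu_i$ have total weight at least $1/2$. The tours through $i$ of cost at least $\mu_i$ then also have weight at least $1/2$. Hence $\mu_i\le2\sum_{T\ni i}c(T)y_T$. A tour has demand at most $Q$ and at most $k$ customers, so

$$
\frac1Q\sum_{i\in V}q_i\mu_i\le2c(y)\qquad\text{and}\qquad\frac1k\sum_{i\in V}\mu_i\le2c(y). \tag{2}
$$

### 2.2 Subroutines

Let $\delta^+(S)$ denote the set of arcs leaving a node set $S$.

**Proposition 1** (Christalla and Traub [4, Theorem 3.2]). *Let $U\subseteq V$, and let $C$ be the minimum cost of a fractional circulation $x\ge0$ on $D\cup U$ with $x(\delta^+(S))\ge1$ for all nonempty $S\subseteq U$. In polynomial time one can find an Eulerian multigraph on $D\cup U$ of cost at most $15C$ in which every component contains a depot.*

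**Proposition 2** (Zhao and Xiao [22, Theorem 4]). *There are a constant $\beta\ge1$ and a deterministic polynomial-time algorithm with the following property. Given a directed metric with nonnegative node prizes, a node $d$ and a budget $B\ge0$, it returns a closed walk through $d$ of cost at most $\beta B$. The prize of this walk is at least that of every closed walk through $d$ of cost at most $B$.*

## 3 Approximation algorithm

This section proves the following result, where $\bar r=\min\{r,n\}$.

**Theorem 1.** *For the A-MDCVRP and the A-CLRP with metric costs and unlimited fleets, a deterministic polynomial-time algorithm finds a solution of cost at most*

$$
O\Big(\min\big\{\log k,\ \ \log\log\bar r+(\log\log\min\{k,\bar r\})^2\big\}\Big)\cdot\mathrm{LP}.
$$

### 3.1 Solving the relaxation and opening depots

We solve (P) by approximate separation of its dual, as in Carr and Vempala [3].

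**Lemma 1.** *A feasible solution of (P) with polynomially many positive entries and value at most $32\beta\cdot\mathrm{LP}$ can be computed in polynomial time.*

*Proof.* The dual maximizes $\sum_iu_i$ over $u,v\ge0$, subject to $\sum_iv_{id}\le f_d$ for every depot $d$ and

$$
\sum_{i\in T}(u_i-v_{i,d(T)})\le c(T)\qquad\text{for every tour }T. \tag{3}
$$

Fix a depot $d$ and let $p_i=\max\{u_i-v_{id},0\}$. Suppose that some tour $T^*$ at $d$ has $p(T^*)>16\beta c(T^*)$. We show how to find a violated constraint (3).

By trying polynomially many values, we may assume that we know $B$ and $\Pi$ with $c(T^*)\le B\le2c(T^*)$ and $\Pi\le p(T^*)\le2\Pi$. Keep only the customers with $p_i\ge q_i\Pi/(2Q)$. Those on $T^*$ have total prize at least $\Pi/2$. Proposition 2 therefore gives a closed walk through $d$ on kept customers, with cost at most $\beta B$ and prize at least $\Pi/2$.

If its demand exceeds $Q$, shortcut it to a subset of demand between $Q/2$ and $Q$. Such a subset is either one large customer or is found greedily, and its prize is at least $\Pi/4$. In both cases we have a tour $T$ with

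$$
p(T)\ge\Pi/4\ge p(T^*)/8>2\beta c(T^*)\ge c(T).
$$

All its customers have positive prizes, so it violates (3).

Thus, for any $(u,v)$, we either find a violated dual constraint or conclude that $(u,v)/(16\beta)$ is dual feasible. Run the ellipsoid method with this oracle and the additional constraint $\sum_iu_i\ge\lambda$. One outcome is a proof that $\mathrm{LP}\ge\lambda/(16\beta)$. The other is an infeasible system involving polynomially many tours, in which case (P) restricted to these tours has value less than $\lambda$.

By (1b) and (1c), $\mathrm{LP}\ge\min_d(f_d+\rho(i,d))$ for every $i$. If all these minima are zero, direct trips give a solution of cost zero. Otherwise $\mathrm{LP}\ge1$. We then try $\lambda=1,2,4,\dots$ and solve the restricted program when the second outcome first occurs. At that point $\lambda\le32\beta\cdot\mathrm{LP}$. □

The opening costs are handled by the clustering of Shmoys et al. [19].

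**Lemma 2.** *From a feasible solution $(y,z)$ of (P), one can compute a set of at most $\bar r$ depots with opening cost at most $2\sum_df_dz_d$, and a cover of $V$ by tours at these depots with cost at most $8c(y)$.*

*Proof.* Let $D_i=\{d\in D:\rho(i,d)\le\mu_i\}$. This set contains the depot of every tour through $i$ of cost at most $\mu_i$, so $\sum_{d\in D_i}z_d\ge1/2$.

Scan the customers by nondecreasing $\mu_i$. Select $i$ if $D_i$ is disjoint from the sets of all previously selected customers, and open the cheapest depot of $D_i$. By disjointness, the opening cost is at most $2\sum_df_dz_d$. Every customer $i$ has an open depot within round-trip distance $3\mu_i$.

Keep a tour $T$ if it has a customer $i$ with $\mu_i\le c(T)$. Move it to the open depot nearest to $i$, which raises its cost to at most $4c(T)$, and double its weight. All tours through a customer $i$ with cost at least $\mu_i$ are kept, so the result is a cover. □

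From now on, $D$ consists of the open depots only.

### 3.2 Routing around a center

The next lemma serves a set of customers at a constant multiple of the cost of a cover, plus a term for the distances to one depot of our choice. The tours of the cover may belong to any depots.

**Lemma 3.** *Let $o\in D$, and let $y$ be a cover of $U$. In polynomial time one can serve $U$ by tours of total cost at most*

$$
30c(y)+\frac6Q\sum_{i\in U}q_i\rho(i,o).
$$

*Proof.* Shortcut the tours of $y$ to $D\cup U$ and add their weighted arc vectors. Every tour contains a depot, so this circulation satisfies the constraints in Proposition 1. We obtain an Eulerian multigraph of cost at most $15c(y)$.

Consider a component of cost $C$ that contains customers. Let $i_0$ be its customer nearest to $o$, and let $d$ be the depot nearest to $i_0$, both with respect to $\rho$. Since the component contains a depot, $\rho(i_0,d)\le C$. Hence its customers lie on a cycle through $d$ of cost at most $2C$. Since $o$ is a depot, also $\rho(i_0,d)\le\rho(i_0,o)$. Every customer $i$ of the component therefore satisfies

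$$
\rho(i,d)\le\rho(i,o)+\rho(o,i_0)+\rho(i_0,d)\le3\rho(i,o).
$$

We now apply tour partitioning [1]. Represent the customers, in their order on the cycle, by consecutive half-open intervals of lengths $q_i$. Choose $\theta\in[0,Q)$ uniformly, and mark a customer if its interval meets $\theta+Q\mathbb Z$. Customer $i$ is marked with probability $q_i/Q$, and every run of unmarked customers has demand at most $Q$.

Replace the visit to each marked $i$ by $i\to d\to i\to d\to i$, at extra cost $2\rho(i,d)\le6\rho(i,o)$. Shortcutting gives one tour for each marked customer and one for each run. Only $O(n)$ values of $\theta$ give different results, and we take the best. □

### 3.3 Depot lists

Customers on a common tour should agree on their center, at every scale of distance. We arrange this with the random order and radius of Călinescu et al. [2], used across scales as in Fakcharoenphol et al. [8]. Put

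$$
H=\sum_{a=1}^{\bar r}\frac1a,\qquad h=\lceil8H\rceil,\qquad K=2h.
$$

Consider a finite family of tours of positive cost. The *level* of $T$ is $j(T)=\lceil\log c(T)\rceil$, and $J$ is the largest level in the family.

Given a linear order on $D$ and a number $\xi\in[K,2K]$, let $\varphi_j(i)$ be the first depot $d$ with $\rho(i,d)\le\xi2^j$, if there is one. The *list* $\Lambda_j(i)$ is the sequence $\varphi_J(i),\varphi_{J-1}(i),\dots,\varphi_j(i)$ with undefined entries and consecutive repetitions removed. It is a prefix of $\Lambda_0(i)$, and lowering $j$ by one adds at most one entry.

A tour $T$ is *coherent* if $\Lambda_{j(T)}(i)$ is the same for all $i\in T$ and has at most $h$ entries. We denote this list by $\Lambda(T)$. Its last entry is $\varphi_{j(T)}(i)$, which is defined because $\rho(i,d(T))\le c(T)$.

**Lemma 4.** *Given weights $y\ge0$ on the family, one can compute in polynomial time an order and a value of $\xi$ for which the incoherent tours contribute at most $c(y)/4$ to $c(y)$.*

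*Proof.* Choose the order and $\xi$ uniformly and independently. Fix a tour $T$ and let $\rho(T,d)=\min_{i\in T}\rho(i,d)$. Then

$$
\rho(T,d)\le\rho(i,d)\le\rho(T,d)+c(T)\qquad\text{for all }i\in T. \tag{4}
$$

Sort the depots by $\rho(T,\cdot)$, with ties broken in a fixed way. The $a$-th depot of this sequence is a *record* if it precedes the previous $a-1$ depots in the random order. This has probability $1/a$.

Say that $d$ *splits* $T$ at level $j$ if $\rho(T,d)\le\xi2^j<\rho(T,d)+c(T)$. Let $s(T,d)$ count the levels $j\in[j(T),J]$ at which this happens. It depends only on $\xi$, and

$$
\mathbb E[s(T,d)]\le\sum_{j\ge j(T)}\frac{c(T)}{K2^j}\le\frac2K=\frac1h.
$$

Let $X_T$ be the sum of $1/h+s(T,d)$ over all records $d$. By independence, $\mathbb E[X_T]\le2H/h\le1/4$.

Suppose that $X_T<1$. Then there are fewer than $h$ records, and none splits $T$ at a level in $[j(T),J]$. For such a level $j$, the first depot $d$ with $\rho(T,d)\le\xi2^j$ is a record. As it does not split $T$, (4) gives $\varphi_j(i)=d$ for all $i\in T$. Hence $T$ is coherent.

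It therefore suffices to make $\sum_Tc(T)y_TX_T$ at most its expectation. The numbers $s(T,d)$ are piecewise constant in $\xi$, with polynomially many pieces. We choose $\xi$ to minimize the expectation over the order. We then fix the order one position at a time by conditional expectations. The conditional probability that the $a$-th depot is a record is $1/a$ until one of the first $a$ depots has been placed, and is $0$ or $1$ afterwards. □

### 3.4 Rounding

Fix a cover $y$ of $V$ with medians $\mu_i$. A tour $T$ with $y_T>0$ is *short for $i$* if $i\in T$ and $c(T)\le\mu_i$. Let $V_0$ be the set of customers $i$ that have a short tour of cost at most $\mu_i/k$. Put

$$
h'=\min\{h,\lceil\log k\rceil+1\},\qquad\ell=\lfloor\log h'\rfloor+1.
$$

The short tours of one customer may have many different levels. We collect them by dyadic intervals. A related grouping of time periods is used for inventory routing by Nagarajan and Shi [18].

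**Lemma 5.** *Every set $U\subseteq V\setminus V_0$ can be served in polynomial time at cost at most*

$$
480\ell^2c(y)+\frac{24K}{Q}\sum_{i\in U}q_i\mu_i.
$$

*Proof.* We proceed in rounds. We maintain weights $y'$ on tours of positive cost such that the short tours of each unserved customer in $U$ have weight at least one. Initially $y'=2y$ on the tours of positive cost. This is valid because the short tours of a customer $i\notin V_0$ cost more than $\mu_i/k\ge0$.

*Groups.* In each round, apply Lemma 4 to $y'$. A *dyadic interval* is a set $\{e2^s+1,\dots,(e+1)2^s\}$ with integers $e\ge0$ and $0\le s<\ell$. Consider a dyadic interval $I$ and a sequence $\Lambda$ of $\min I$ depots. The *group* $(I,\Lambda)$ consists of the coherent tours $T$ such that $\Lambda(T)$ begins with $\Lambda$ and has its length in $I$. The *center* of the group is the last entry of $\Lambda$. Every coherent tour belongs to exactly $\ell$ groups.

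*Assigning customers.* Let $i$ be an unserved customer whose coherent short tours have weight at least $1/2$. The lists of these tours are prefixes of $\Lambda_0(i)$. Let $a$ and $a'$ be their smallest and largest lengths, and let $T_0$ be one of these tours with a list of length $a$.

The costs of these tours lie in $(\mu_i/k,\mu_i]$, so their levels differ by at most $\lceil\log k\rceil$. Also $1\le a\le a'\le h$. Hence $\{a,\dots,a'\}$ has at most $h'$ elements. Its maximal dyadic subintervals partition it, and there are at most two of each length.

One of these at most $2\ell$ intervals, say $I$, accounts for tours through $i$ of weight at least $1/(4\ell)$. They all belong to the group $(I,\Lambda)$, where $\Lambda$ consists of the first $\min I$ entries of $\Lambda_0(i)$. Assign $i$ to this group.

Since $\min I\ge a$, the center $o$ of the group equals $\varphi_j(i)$ for some $j\le j(T_0)$. Therefore

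$$
\rho(i,o)\le\xi2^{j(T_0)}\le4Kc(T_0)\le4K\mu_i. \tag{5}
$$

*Cost.* The weights of a group, multiplied by $4\ell$, cover the customers assigned to it. We serve these customers by Lemma 3, using the center of the group. Summed over all groups, the first terms of that lemma are at most $120\ell^2c(y')$. By (5), each customer served contributes at most $24Kq_i\mu_i/Q$ to the second terms.

For every remaining customer, the incoherent short tours have weight more than $1/2$. Delete the coherent tours and double the other weights. This restores the invariant and, by Lemma 4, at least halves $c(y')$. The sum of $c(y')$ over all rounds is thus at most $4c(y)$. Every round deletes a tour, so there are polynomially many rounds. □

We remove the factor $K$ by sampling tours first, a step used for symmetric costs by Friggstad et al. [11] and by Friggstad and Mömke [10].

*Proof of Theorem 1.* Lemmas 1 and 2 give depots of opening cost $O(\mathrm{LP})$ and a cover $y$ of $V$ at these depots with $c(y)=O(\mathrm{LP})$.

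Let $\eta=\lceil\ln K\rceil$, and select each tour $T$ independently with probability $\min\{1,\eta y_T\}$. Each customer is missed with probability at most $e^{-\eta}\le1/K$. Let $U$ be the set of missed customers outside $V_0$. By (2),

$$
\mathbb E\Big[\sum_{T\text{ selected}}c(T)+\frac{24K}Q\sum_{i\in U}q_i\mu_i\Big]\le(\eta+48)\,c(y).
$$

The method of conditional expectations finds a selection that meets this bound. Serve $U$ by Lemma 5. Serve each $i\in V_0$ by a tour of cost at most $\mu_i/k$, which costs at most $2c(y)$ in total by (2).

The routing cost is at most $(\eta+50+480\ell^2)\,c(y)$. Here $\eta=O(\log\log\bar r)$ and $\ell=O(\log\log\min\{k,\bar r\})$.

Alternatively, take $\eta=\lceil\ln k\rceil$ and serve each missed customer $i$ by a tour of cost at most $\mu_i$. By (2), the same argument gives routing cost at most $(\lceil\ln k\rceil+2)\,c(y)$. We return the cheaper solution. □

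## 4 Lower bounds

All instances in this section have metric costs, unit demands and no opening costs.

**Theorem 2.** *There are constants $\alpha>0$ and $Q_0$ and a deterministic polynomial-time algorithm with the following property. Given a 3SAT formula of size $N$ and an integer $Q$ with $Q_0\le Q\le(\log N)^{1/3}$, it constructs a number $C$ and an A-MDCVRP instance with capacity $Q$ and $2^Q\le r\le n\le rQ$ such that:*

*(i) if the formula is satisfiable, some solution with at most one tour per depot costs at most $C$;*

*(ii) otherwise every solution costs more than $\alpha C\log Q$, even with unlimited vehicles of capacity $Q^{1+\alpha}$.*

The reduction represents the sets of a covering problem by directed cycles, and the elements by customers at which the cycles cross. The difficulty is that a vehicle can change cycles at any customer. We use the requirement that it returns to its own depot to show that a cheap tour changes cycles only rarely. An expensive tour serves few customers per unit of cost, because of the capacity.

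### 4.1 Projection games

A *game* consists of a bipartite multigraph, disjoint label sets $\Sigma_1$ and $\Sigma_2$ for its two sides, and a partial map $\pi_e:\Sigma_1\to\Sigma_2$ for each edge $e$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of one end to the label of the other. The *value* of the game is the largest fraction of edges that a labeling satisfies.

We take $\Sigma_1\cup\Sigma_2=\{1,\dots,M\}$. A game is *$t$-small* if its graph is $\Delta$-regular and $M,\Delta\le2^t$.

We use two known results. The first is due to Moshkovitz and Raz [17]; see also [16]. There is an integer $A$ such that, for $N^{-1/A}\le\varepsilon\le1/2$, 3SAT on formulas of size $N$ reduces to distinguishing games of value $1$ from games of value at most $\varepsilon$. The graph is biregular with degrees at most $\varepsilon^{-A}$, and the label sets have size at most $2^{\varepsilon^{-A}}$. The running time is polynomial in $N$ and the number of labels.

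The second is due to Dinur and Steurer [7, Corollary 1.3]. If a game has value at most $\varepsilon$, then its $s$-fold parallel repetition has value at most $(4\varepsilon)^{s/4}$.

**Lemma 6.** *There is a constant $t_0\ge20$ such that, for every integer $t$ with $t_0\le t\le\log\log N$, a formula of size $N$ can be transformed in time $N^{O(1)}$ into a $t$-small game. Its value is $1$ if the formula is satisfiable, and less than $t^{-2}$ otherwise.*

*Proof.* Take $\varepsilon=t^{-1/(2A)}$ and $s=32A$. The repeated game has value $1$ or at most $4^{8A}t^{-4}$. Its degrees are at most $t^{16A}$, and its label sets have size at most $2^{32A\sqrt t}$.

Replace each vertex by as many copies as its degree, and each edge by a complete bipartite graph between the copies, with the same map. The graph becomes regular of degree at most $t^{32A}$. The value is unchanged, as one sees by giving each original vertex the label of a random copy. All required bounds hold for large $t$. □

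Fix $t\ge20$, a $t$-small game with $\nu$ vertices, and an integer $Q\ge2^{50t}$. Partition the edges into perfect matchings $E_1,\dots,E_\Delta$. Put

$$
S=8M\Delta2^t,\qquad P=(S+1)M^2+1,\qquad w=t2^tSP^2. \tag{6}
$$

Then $S\le2^{3t+3}$, $P\le2^{5t+4}$ and $w\le2^{15t+11}$, so $2Sw^3\le2^{48t+37}\le Q$. By Bertrand's postulate there is a prime $L$ with

$$
LS\le Q\le2LS,\qquad\text{and hence}\qquad L\ge w^3. \tag{7}
$$

### 4.2 Blocks

A *site* is a pair $\sigma=(s,p)$ with *step* $s\in\{1,\dots,S\}$ and *position* $p\in\mathbb Z_P^2$. A *track* is a pair $x=(a,p)$ with label $a\in\{1,\dots,M\}$ and $p\in\mathbb Z_P^2$. It passes through the sites $(s,\,p+s(a,a^2))$ for $s=1,\dots,S$. Every site lies on exactly one track of each label.

A *pattern* assigns to each site $\sigma$ an index $\chi(\sigma)\in\{1,\dots,\Delta\}$ and a set $Z(\sigma)\subseteq\Sigma_2$. Let $\pi:\Sigma_1\to\Sigma_2$ be a partial map. A track through $\sigma$ with label $a$ *hits $\sigma$ under $\pi$* in either of two cases:

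- $a\in\Sigma_1$, and $\pi(a)$ is defined and belongs to $Z(\sigma)$;
- $a\in\Sigma_2$ and $a\notin Z(\sigma)$.

This use of complementary sets goes back to Lund and Yannakakis [15].

Let $X$ be a set of tracks. A site is *weak* for $(X,\pi)$ if at most $t$ tracks of $X$ pass through it and no two of their labels $a,a'$ satisfy $\pi(a)=a'$.

**Lemma 7.** *In time $2^{O(w)}$ one can find a pattern with the following property for all $X$, $\pi$ and $j\in\{1,\dots,\Delta\}$. If at least half of the sites are weak for $(X,\pi)$, then some site $\sigma$ with $\chi(\sigma)=j$ is hit under $\pi$ by no track of $X$.*

*Proof.* Choose all $\chi(\sigma)$ and $Z(\sigma)$ uniformly and independently. Fix $(X,\pi,j)$ and a weak site $\sigma$. That no track of $X$ hits $\sigma$ prescribes, for at most $t$ elements of $\Sigma_2$, whether they belong to $Z(\sigma)$. These prescriptions are consistent because $\sigma$ is weak. So, with probability at least $2^{-t}/\Delta$, the site is not hit and has index $j$.

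If there are at least $SP^2/2$ weak sites, the property fails for this triple with probability at most

$$
\exp\big(-SP^22^{-t}/(2\Delta)\big)=e^{-4MP^2}.
$$

There are at most $2^{MP^2}M^M\Delta\le e^{3MP^2}$ triples, so a suitable pattern exists. There are at most $(\Delta2^M)^{SP^2}\le2^w$ patterns, and we search them all. □

Fix this pattern. A *block* is the following acyclic digraph, in which all arcs have cost zero. It has a customer node $(e,\sigma)$ for each site $\sigma$ and each edge $e\in E_{\chi(\sigma)}$.

For every vertex $u$ of the game and every track $x$ whose label belongs to the side of $u$, the block has a path called the *lane* $(u,x)$. The lane starts at its own entry node, has one node for each site $\sigma$ of $x$ in order of steps, and ends at its own exit node. Let $e$ be the edge of $E_{\chi(\sigma)}$ at $u$. The node for $\sigma$ is the customer $(e,\sigma)$ if $x$ hits $\sigma$ under $\pi_e$. Otherwise it is a node private to the lane.

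**Lemma 8.** *A path in the block from the entry of a lane $(u,x)$ to the exit of a lane $(u',x)$ is the lane $(u,x)$.*

*Proof.* Give the entry of a lane with track $(a,p)$ step $0$ and position $p$. Give its exit step $S+1$ and position $p+(S+1)(a,a^2)$. All other nodes have the step and position of their site. An arc of a lane with label $a$ then raises the step by one and adds $(a,a^2)$ to the position.

Let $x$ have label $a$, and let $a_0,\dots,a_S$ be the labels of the arcs on the path. Then $\sum_sa_s\equiv(S+1)a$ and $\sum_sa_s^2\equiv(S+1)a^2$ modulo $P$. All four numbers are positive and less than $P$, so both congruences are equalities. It follows that $\sum_s(a_s-a)^2=0$.

At a customer $(e,\sigma)$, the label $a$ determines both the end of $e$ and the track through $\sigma$. Thus every node has at most one outgoing arc with label $a$, and the path stays on its lane. □

### 4.3 Linking the blocks

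We connect many blocks so that a short closed walk must almost always leave a block on the track on which it entered. Forcing routes by vector increments, here and in Lemma 8, is a technique used for directed cut and congestion problems by Chuzhoy and Khanna [6] and Chuzhoy et al. [5].

There are $MP^2\le L$ tracks, which we identify with distinct elements of the field $\mathbb F_L$. A *color* is a pair $\kappa=(x,i)$ of a track and an element $i\in\mathbb F_L$. Let $W=wL+1$. Let $\Gamma$ be the group of vectors over $\mathbb Z_W$ with one coordinate per color, and let $\mathbf 1_\kappa$ be its unit vectors.

Take a separate block $B(\tau,b,g)$ for each *layer* $\tau\in\{0,\dots,L-1\}$, each $b\in\mathbb F_L$ and each $g\in\Gamma$. The number of blocks is $G=L^2|\Gamma|$.

For every lane name $(u,x)$, color $\kappa=(x,i)$ and vector $g\in\Gamma$, we form a *circuit*. It runs through the lane $(u,x)$ of the blocks

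$$
B(\tau,\ i-\tau x,\ g+\tau\mathbf 1_\kappa),\qquad\tau=0,\dots,L-1.
$$

The exit of each of these lanes is joined to the entry of the next by a *link* of cost one and color $\kappa$. A *return link*, also of cost one and color $\kappa$, joins the last exit to the first entry. The lane $(u,x)$ of $B(\tau,b,g)$ lies on exactly one circuit, and the color of that circuit is $(x,b+\tau x)$.

The depots are the entry nodes in layer $0$, one for each circuit. The customers are the customer nodes of all blocks. The cost from one depot or customer to another is the minimum of $W$ and their distance in the digraph. These costs satisfy the triangle inequality. We have

$$
n=\frac{G\nu SP^2}2,\qquad r=\frac{G\nu MP^2}{2L},\qquad\text{and we set}\qquad C=G\nu P^2.
$$

Thus $n/r=SL/M\in[1,Q]$ and $r\ge|\Gamma|=W^{MP^2L}\ge2^{2SL}\ge2^Q$. Also $G\le2^{O(Q^3)}$, so the instance can be constructed in time $\nu^{O(1)}2^{O(Q^3)}$.

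A closed walk in the digraph alternates between links and *passages*, that is, paths from an entry to an exit of one block. Its cost equals its number of passages. A passage is *straight* if it is a lane, and *bent* otherwise.

**Lemma 9.** *On a closed walk of cost at most $wL$, at most a fraction $1/w$ of the passages are bent.*

*Proof.* The walk goes through the layers cyclically. It therefore has cost $\omega L$ for an integer $\omega\le w$, has $\omega$ passages in each layer, and uses $\omega$ return links.

Suppose that none of these return links has color $\kappa$. Then coordinate $\kappa$ of $g$ changes only on the other links of color $\kappa$, each time by $+1$. The number of such links on the walk is divisible by $W$ and at most $wL$, so it is zero. Hence the walk uses at most $w$ colors.

Consider a bent passage through $B(\tau,b,g)$. By Lemma 8, it enters and leaves on different tracks $x\ne x'$. The links before and after it have colors $(x,i)$ and $(x',i')$ with $i=b+\tau x$ and $i'=b+\tau x'$. These colors determine $\tau=(i-i')/(x-x')$.

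Bent passages thus occur in at most $w^2$ layers. By (7), they form a fraction at most $w^2/L\le1/w$ of all passages. □

### 4.4 Cost of the instance

**Lemma 10.** *If the game has value $1$, some solution with at most one tour per depot costs at most $C$.*

*Proof.* Let $a(\cdot)$ be a labeling that satisfies all edges. Take the circuits of all lanes $(u,x)$ for which $x$ has label $a(u)$. They contain $\nu P^2$ lanes in each block, so their total cost is $C$. Each has its own depot and at most $LS\le Q$ customers.

Consider a customer $(e,\sigma)$, where $e=uv$ and $\pi_e(a(u))=a(v)$. If $a(v)\in Z(\sigma)$, the track through $\sigma$ with label $a(u)$ hits $\sigma$. Otherwise the track with label $a(v)$ does. So the customer lies on a chosen circuit. Shortcutting gives the required tours. □

**Lemma 11.** *If a solution with vehicles of capacity $2^tQ$ costs at most $tC/16$, then the game has value at least $t^{-2}$.*

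*Proof.* Call a tour *cheap* if its cost is at most $wL$. Since $wL<W$, a cheap tour expands to a closed walk of the same cost in the digraph. Fix these walks. A lane of a block is *used* if it is a straight passage of one of them. At most $tC/16$ lanes are used.

We first bound the number of customers that lie on no used lane. A passage contains at most $S$ customers. By Lemma 9, a cheap tour therefore serves at most $S/w$ such customers per unit of cost. Any other tour serves at most $2^tQ/(wL)\le2^{t+1}S/w$ customers per unit of cost. By (6), the number in question is at most

$$
\frac{2^{t+1}S}w\cdot\frac{tG\nu P^2}{16}=\frac{G\nu}8.
$$

A pair $(B,e)$ of a block and an edge is *clean* if all customers $(e,\sigma)$ of $B$ lie on used lanes. There are $G\nu\Delta/2\ge G\nu/2$ pairs, and each customer belongs to one of them. So at least $3/4$ of the pairs are clean.

For $e=uv$, let $X(B,e)$ be the set of tracks $x$ such that $(u,x)$ or $(v,x)$ is a used lane of $B$. Choose a block $B$, an edge $e$ and a site $\sigma$ uniformly and independently.

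Each used lane contributes to $\Delta$ of the sets $X(B,e)$, so

$$
\mathbb E|X(B,e)|\le\frac{\Delta tC/16}{G\nu\Delta/2}=\frac{tP^2}8.
$$

A track passes through a fraction $1/P^2$ of the sites. By Markov's inequality, more than $t$ tracks of $X(B,e)$ pass through $\sigma$ with probability at most $1/8$.

If $(B,e)$ is clean and $e\in E_j$, every site with index $j$ is hit under $\pi_e$ by a track of $X(B,e)$. By Lemma 7, fewer than half of the sites are then weak for $(X(B,e),\pi_e)$. Hence the random site $\sigma$ is not weak with probability at least $3/8$.

With probability at least $3/8-1/8=1/4$, therefore, at most $t$ tracks of $X(B,e)$ pass through $\sigma$ and two of their labels satisfy $e$. Fix $B$ and $\sigma$ for which this holds for at least a quarter of the edges.

For each vertex $u$, consider the labels of the used lanes $(u,x)$ of $B$ whose track passes through $\sigma$. Give $u$ one of them uniformly and independently, or an arbitrary label if there is none. For each of the above edges, the label sets at its two ends have total size at most $t$ and contain a satisfying pair. The edge is thus satisfied with probability at least $4/t^2$. The expected fraction of satisfied edges is at least $t^{-2}$. □

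*Proof of Theorem 2.* Let $Q_0=2^{50t_0}$, $t=\lfloor(\log Q)/50\rfloor$ and $\alpha=1/1600$. Then $t_0\le t\le\log\log N$, $t/16\ge\alpha\log Q$ and $2^t\ge Q^\alpha$. Apply the construction to the game of Lemma 6. It takes polynomial time because $Q^3\le\log N$. Lemmas 10 and 11 give (i) and (ii). □

**Corollary 2.1.** *Consider the A-MDCVRP with metric costs and unit demands. It is NP-hard to approximate*

*(i) within $\alpha\log Q$, for every fixed $Q\ge Q_0$;*

*(ii) within $(\alpha/4)\log\log n$, even if $Q\le\log n$.*

*Both statements hold with unlimited fleets and with any bound $m\ge1$ on the number of vehicles per depot. They remain true if the algorithm may use capacity $Q^{1+\alpha}$.*

*Proof.* Part (i) is Theorem 2 with fixed $Q$. For (ii), take $Q=\lfloor(\log N)^{1/3}\rfloor$. Since $n\le N^{O(1)}$, we have $\log\log n\le4\log Q$ for large $N$. The instances are feasible for $m=1$ because $n\le rQ$. □

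The corollary also applies to the A-CLRP and to the variant A-MDmTSP of [21], in which every tour has between $\ell^{\min}$ and $\ell^{\max}$ customers. For the latter, take $\ell^{\min}=1$ and $\ell^{\max}=Q$.

### 4.5 Valid inequalities and integrality gaps

A class of valid inequalities in the arc variables is *certifiable* if its members have polynomial encoding length and membership can be checked in polynomial time from a polynomial-size certificate. No separation algorithm is required. Valid inequalities that are computed from explicit node sets or sequences have this property. Examples are the $D_k$, path elimination, CAT, comb and rounded capacity inequalities considered in [21]. The next argument follows Karp and Papadimitriou [13].

**Corollary 2.2.** *Unless NP = coNP, the linear relaxation defined by any certifiable class has integrality gap greater than $(\alpha/4)\log\log n$ on arbitrarily large A-MDCVRP instances.*

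*Proof.* Suppose otherwise, and consider the instances of Corollary 2.1(ii) for large $N$. The relaxation has value at most $C$ if the formula is satisfiable, and more than $C$ if it is not. In the second case, a basic optimal dual solution proves this using polynomially many inequalities. Together with their certificates, it is a polynomial-size proof of unsatisfiability. □

For the relaxation (P), no complexity assumption is needed.

**Theorem 3.** *For every sufficiently large $Q$, there is a metric unit-demand A-MDCVRP instance with capacity $Q\le\log n$ whose optimum exceeds $\alpha\log Q\cdot\mathrm{LP}$, and for which $\log\log n\le4\log Q$.*

*Proof.* Let $t=\lfloor(\log Q)/50\rfloor$ and $R=t^2+1$. Consider the game with one vertex on each side, two copies of $\mathbb Z_R$ as label sets, and $R$ parallel edges with maps $\pi_e(a)=a+e$ for $e\in\mathbb Z_R$. It is $t$-small and has value $1/R<t^{-2}$. By Lemma 11, every solution of the resulting instance costs more than $tC/16\ge\alpha C\log Q$.

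Give weight $1/R$ to the tour of every circuit that contains a customer. Since $\pi_e$ is a bijection, a customer $(e,\sigma)$ lies on $|Z(\sigma)|$ lanes with labels in $\Sigma_1$ and on $R-|Z(\sigma)|$ lanes with labels in $\Sigma_2$. These lanes belong to different circuits, so (1b) holds with equality.

A block has $2RP^2$ lanes, so $\mathrm{LP}\le2GP^2=C$. Finally, $2^Q\le n\le2^{O(Q^3)}$. □

## 5 Conclusion

With metric costs and unlimited fleets, the best polynomial-time approximation ratio for the A-MDCVRP and the A-CLRP is $(\log\log n)^{\Theta(1)}$, unless P = NP. The worst-case integrality gap of (P) has the same form unconditionally. Asymmetry, vehicle capacity and multiple depots together thus rule out the constant ratio that any two of them allow for the A-MDCVRP.

We have not determined the exponent in general. It lies between one and two, and it equals one when $k\le2^{2^{\sqrt{\log\log n}}}$. The square arises only in Lemma 5, for customers whose fractional tours have widely different costs. It also remains open whether a doubly logarithmic ratio is possible for unit demands when the fleet at each depot is limited or tours have a minimum size.
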